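# Sharp Limits of Convex-to-Concave Path Following for Sparse Minimum-Variance Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse minimum-variance selection asks for the least risky portfolio on $k$ of $p$ assets. Moka, Quiroz, Asimit and Muller (2025) approach it by following the minimizers of a Boolean relaxation while a tuning parameter deforms the objective from convex to concave. We determine, up to absolute constants, how closely a continuous path can follow the relaxed optimal variance in the worst case. Let $\lambda>0$ be a lower bound on the eigenvalues of the correlation matrix. For their scaled relaxation, the best factor is $\Theta(\lambda^{-3/7})$, and it is $\Theta(\lambda^{-3/4})$ if the path must end at an optimal portfolio. Seven assets suffice for both lower bounds. We then consider all relaxations that multiply each asset's variance by a common function of its selection variable and pass continuously from a convex problem to an exact one. The best exponents over this class are $2/5$ and $2/3$. The perspective penalty attains them, and the hard instances do not depend on the relaxation. We also find the sharp exponents when the path may jump $J$ times. The lower bounds need no complexity assumption. The upper bounds are existence results.

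## 1 Introduction

We establish sharp limits on path following for sparse portfolio selection. Our setting is the minimum-variance problem of Markowitz (1952) with at most $k$ holdings. Building on Moka et al. (2024), Moka et al. (2025) extend its objective from binary selection vectors to the unit cube. The extension has a tuning parameter $\delta$. It is convex on most of the cube when $\delta$ is small and concave when $\delta$ is large. Their algorithm, Grid-FW, raises $\delta$ while taking short Frank–Wolfe steps, and it performs well on financial data.

The proposed explanation is that the minimizer moves continuously from the convex problem to the optimal portfolio. Their Theorem 4 gives upper hemicontinuity of the set of minimizers, which does not supply such a path. One may still hope for a continuous path of approximate minimizers, perhaps after redesigning the relaxation. We determine how good that approximation can be.

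The *tracking factor* of a path is the largest ratio, along the path, of its relaxed variance to the optimal relaxed variance at the same $\delta$. Table 1 gives the worst-case order of the best tracking factor when $J\ge0$ jumps are allowed. Here $\lambda$ bounds the eigenvalues of the correlation matrix from below, and $\kappa$ bounds the condition number of the covariance matrix from above. The last row ranges over the variance-inflating relaxations with a mild or convex start and an exact end, defined in Section 3.1.

**Table 1.** Worst-case tracking factors, up to absolute constants.

| Relaxation | Any final portfolio | Optimal final portfolio |
|---|---|---|
| Moka et al., scaled | $\lambda^{-3/(6J+7)}$ | $\lambda^{-3/(6J+4)}$ |
| Moka et al., unscaled | $\kappa^{3/(6J+7)}$ | $\kappa^{\min\{1/2,\ 3/(6J+4)\}}$ |
| Best admissible relaxation | $\lambda^{-2/(4J+5)}$ | $\lambda^{-2/(4J+3)}$ |

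The last row is attained by replacing $t_j^2$ with $t_j$ in the penalty of Moka et al. Thus their scaled relaxation can be improved by a power of $\lambda$, and no admissible relaxation improves it further. In particular, every admissible relaxation needs $\Omega(\log(1/\lambda))$ jumps in the worst case to keep the tracking factor bounded.

Section 2 states the problem and discusses earlier work. Section 3 gives the main results and constructs the paths. Section 4 presents the hard instances, and Section 5 concludes. Appendix A sets up a normal form, and Appendix B contains all proofs.

## 2 Sparse portfolio optimization

Throughout, $\Sigma$ is a positive definite $p\times p$ covariance matrix with largest and smallest eigenvalues $\eta_1$ and $\eta_p$, and $R$ is its correlation matrix. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. These constants never depend on $p$, $k$ or $J$.

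### 2.1 Sparse portfolio selection

An instance consists of $\Sigma$ and an integer $1\le k\le p$. Its optimal variance is
$$V^*=\min\{\beta^\top\Sigma\beta:\ \mathbf 1^\top\beta=1,\ \|\beta\|_0\le k\}.$$
The possible selections are the binary points of the polytope
$$\mathcal C_k=\{t\in[0,1]^p:\ \mathbf 1^\top t\le k\}.$$

### 2.2 Limitations and related work

Our results concern the worst case, with short selling allowed and no further weight constraints. They do not contradict the experiments of Moka et al. (2025). They restrict paths that stay near the relaxed optimum, so they do not bound the quality of the best vertex that a heuristic happens to inspect. The paths in our upper bounds use global minimizers, and we do not claim that they can be computed efficiently.

Convex-to-nonconvex continuation goes back at least to Blake and Zisserman (1987), and the need for jumps in general parametric programs is classical (Guddat et al., 1990). Hazan et al. (2016) prove global convergence under assumptions that keep successive minimizers close. Mathur et al. (2026) extend the Boolean homotopy to generalized linear models, again motivated by a continuous path of minimizers. We know of no earlier bound on the tracking factor of these relaxations.

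Related lower bounds measure other quantities. Mairal and Yu (2012) count the linear pieces of the Lasso path. Zhang et al. (2017) use a block-diagonal design to bound the prediction error of coordinate-separable estimators. Lin et al. (2026) prove a conditional computational barrier for sparse least squares in terms of the condition number.

We borrow several ideas. The perspective relaxation appears in Frangioni and Gentile (2006); see also Pilanci et al. (2015) and Xie and Deng (2020). Holding a minimizer fixed between points of a geometric grid is standard for approximate regularization paths (Mairal and Yu, 2012). Our final step is pipage rounding (Ageev and Sviridenko, 2004). Separating good solutions by a band of bad intermediate overlaps is familiar from Gamarnik and Zadik (2022).

## 3 Methodology

### 3.1 Boolean relaxations and paths

A *homotopy* is a family of penalties $\phi_\delta:[0,1]\to[0,\infty]$, for $\delta\in[\delta_-,\delta_+]$, with $\phi_\delta(0)=\infty$ and $\phi_\delta(1)=0$. We require that
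$$\psi_\delta(u)=\frac{\phi_\delta(u)}{1+\phi_\delta(u)}\in[0,1]$$
be jointly continuous in $(\delta,u)$. With the convention $\infty\cdot0=0$, the *relaxed variance* and its optimum are
$$V_\delta(t)=\min_{\mathbf 1^\top\beta=1}\Big\{\beta^\top\Sigma\beta+\sum_j\Sigma_{jj}\,\phi_\delta(t_j)\,\beta_j^2\Big\},\qquad W_\delta=\min_{t\in\mathcal C_k}V_\delta(t).\tag{1}$$
At a binary point, $V_\delta$ is the minimum variance attainable with the selected assets. We call $V_\delta(t)/W_\delta$ the *ratio* of $(\delta,t)$.

The two main cases are
$$\phi_\delta(u)=\delta(u^{-\gamma}-1),\qquad\gamma\in\{1,2\},\tag{2}$$
on any interval with $0<\delta_-\le\lambda_{\min}(R)$ and $\delta_+\ge\lambda_{\max}(R)$.

For $\gamma=2$, the function $-1/V_\delta$ is the objective $\widehat f_\delta$ that Moka et al. (2025, Appendix A) implement. We call this the *scaled homotopy*. Their *unscaled homotopy*, with objective $f_\delta$, omits the factors $\Sigma_{jj}$ from (1) and has $0<\delta_-\le\eta_p$ and $\delta_+\ge\eta_1$. We call the case $\gamma=1$ the *perspective homotopy*, since it continues the perspective relaxation beyond its convex range.

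A homotopy is *admissible* for an instance if it satisfies two conditions.

- **Start.** Either $-1/V_{\delta_-}$ is convex on $[0,1]^p$, or $\phi_{\delta_-}(u)\le\lambda_{\min}(R)(u^{-2}-1)$ for all $u$.
- **End.** The final relaxation is exact, that is, $W_{\delta_+}=V^*$.

The penalties need not be monotone or smooth, and they may be tuned to the instance. Both homotopies in (2) are admissible, by Lemma 2 in Appendix B.

A *path with at most $J$ jumps* consists of $J+1$ continuous arcs in $[\delta_-,\delta_+]\times\mathcal C_k$. The first starts at $\delta=\delta_-$. Each later arc starts at the value of $\delta$ where its predecessor ends. The last ends at $(\delta_+,s)$ with $s$ binary. The parameter may pause or move backwards.

Such a path is a *$(\tau,\rho,J)$-path* if all its points have ratio at most $\tau$ and $V_{\delta_+}(s)\le\rho V^*$.

### 3.2 Theoretical properties

In the following theorems, $J\ge0$ is an integer, $1\le\rho\le\tau$, and $0<\lambda\le1\le\kappa$. The constant $C$ is absolute. The first theorem gives the full trade-off for the relaxation used by Grid-FW.

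**Theorem 1.** *Consider the scaled homotopy on instances with $\lambda_{\min}(R)\ge\lambda$.*

*(i) If $1/\lambda\le\rho\,\tau^{2J+4/3}$, every instance has a $(48\tau,\rho,J)$-path.*

*(ii) If $1/\lambda\ge\rho\,(C\tau)^{2J+4/3}$, some instance has no $(\tau,\rho,J)$-path. For $J=0$, one can take $p=7$ and $k=3$.*

The next theorem determines how much a different penalty can gain.

**Theorem 2.** *Consider instances with $\lambda_{\min}(R)\ge\lambda$.*

*(i) If $1/\lambda\le\rho\,\tau^{2J+3/2}$, every instance has a $(48\tau,\rho,J)$-path for the perspective homotopy.*

*(ii) If $1/\lambda\ge\rho\,(C\tau)^{2J+3/2}$, there is a single instance on which no admissible homotopy has a $(\tau,\rho,J)$-path.*

A bound on the condition number of $\Sigma$ also limits the spread of the volatilities. This produces a second regime.

**Theorem 3.** *Consider the unscaled homotopy on instances with $\eta_1/\eta_p\le\kappa$.*

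*(i) If $\kappa\le\max\{\rho\,\tau^{2J+4/3},\tau^2\}$, every instance has a $(48\tau,\rho,J)$-path.*

*(ii) If $\kappa\ge\max\{\rho\,(C\tau)^{2J+4/3},(C\tau)^2\}$, some instance has no $(\tau,\rho,J)$-path.*

Taking $\rho=\tau$ and $\rho=1$ gives the two columns of Table 1. The seven-asset bounds also hold for discrete Frank–Wolfe steps, however the directions are chosen.

**Corollary 1.** *For the scaled homotopy, consider finite sequences $(\delta^{(r)},t^{(r)})$ in $[\delta_-,\delta_+]\times\mathcal C_k$ that run from $\delta_-$ to $\delta_+$ and satisfy*
$$\delta^{(r)}\le\delta^{(r+1)}\le2\delta^{(r)},\qquad t^{(r+1)}=(1-\alpha_r)t^{(r)}+\alpha_rs^{(r)},$$
*where $s^{(r)}\in\mathcal C_k$ and $0\le\alpha_r\le1/2$. For every sufficiently small $\lambda$, there are two instances with $p=7$, $k=3$ and $\lambda_{\min}(R)\ge\lambda$ with the following properties.*

*(i) On the first, every such sequence has an iterate of ratio $\Omega(\lambda^{-3/7})$.*

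*(ii) On the second, every such sequence whose last iterate has ratio at most $2$ has an iterate of ratio $\Omega(\lambda^{-3/4})$.*

### 3.3 Algorithm

The following construction gives the paths for (2). Let $t_\delta$ denote a global minimizer of $V_\delta$ on $\mathcal C_k$. Put $\lambda=\lambda_{\min}(R)$ and
$$\theta=\frac1{\gamma+1},\qquad Q=2\tau,\qquad\bar\delta=\min\{2,\lambda_{\max}(R)\},\qquad\delta_i=\min\{\bar\delta,\lambda Q^{2i+1+\theta}\}.$$
To *move* is to change $t$ along a segment at fixed $\delta$. To *raise* is to increase $\delta$ at fixed $t$.

**Algorithm 1.**

1. Start at $(\delta_-,t_{\delta_-})$. While $\delta<\lambda$, raise $\delta$ to $\min\{2\delta,\lambda\}$ and move to the minimizer there.
2. If $W_{\delta_0}\le QW_\lambda$, move to $t_{\delta_0}$ and then raise $\delta$ to $\delta_0$. Otherwise, raise first and then move.
3. For $i=1,\dots,J$, raise $\delta$ to $\sqrt{\delta_{i-1}\delta_i}$, jump to $t_{\delta_i}$, and raise $\delta$ to $\delta_i$.
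4. Raise $\delta$ to $\bar\delta$, round continuously to a binary point by Lemma 2, and raise $\delta$ to $\delta_+$.

Each jump extends the range of $\delta$ that can be covered by a factor $Q^2$. The exponent $\theta$ enters through Step 2.

## 4 Hard instances

Let $Q$ be the sixth power of an integer, larger than a suitable absolute constant. For $\theta\in\{1/3,1/2\}$, take
$$v=Q^{-\theta},\qquad0<\mu\le Q^{-(2J+1+\theta)}.\tag{3}$$
Each example has the form
$$\Sigma=\operatorname{Diag}(w)^{-1}M\operatorname{Diag}(w)^{-1},$$
where $M$ is block diagonal. Each block has a *level* in $\{0,\dots,J+1\}$. There is one block of level $J+1$, called the *top block*, and it has exactly $k$ assets.

Blocks are built from *groups*. A group is a set of coordinates with a unit vector $z$ and the matrix $I-(1-\mu)zz^\top$. Unless stated otherwise, a group of size $n$ has $z=\mathbf 1/\sqrt n$. A *plain block* is a single group, called its *core*.

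### 4.1 Example 1: Seven assets

Take $J=0$, $\theta=1/3$ and $k=3$. There are two plain blocks, of levels $0$ and $1$, with
$$z_0=\frac{(1,1,\sqrt v,\sqrt v)}{\sqrt{2+2v}},\qquad z_1=\frac{(1,1,1)}{\sqrt3},\qquad w=(z_0,\ Q^{-1/2}z_1).$$

Informally, the first block has one asset too many, and its relaxed variance is about $\mu+\delta v$. The second fits the budget and has variance $Q\mu$. A path between them meets a point where the second block lacks about $v$ of its budget. There the two blocks cost about $\delta/v^2$ and $Q\delta v$. Since $v^3=1/Q$, both are $Q$ times $\delta v$.

### 4.2 Example 2: A chain of blocks

Take $\theta=1/3$ and assume also that $\mu\le Q^{-2}$. Put
$$k=16Q^{2J+1},\qquad y_i=vQ^{-2i}\ \ (0\le i\le J),\qquad y_{J+1}=0,\qquad d_i=ky_i,\qquad d=d_0.\tag{4}$$
The $d_i$ are integers, and $d_i\ge16$ for $i\le J$. Level $i$ has one plain block of size $k+d_i$. On this block, choose $w_j\in\{-1,1\}$ with mean in $[Q^{-i/2},2Q^{-i/2}]$. This is possible because consecutive attainable means differ by at most $2/k$. The eigenvalues of $\Sigma$ are $\mu$ and $1$.

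### 4.3 Example 3: A chain with hedges

Take $\theta=1/2$, define the parameters by (4), and again include a plain block of size $k+d_i$ at each level $i$.

At each level $i\le J$, add a *hedged block* made of two groups: a core of size $k-2d+d_i$ and a *hedge* of size $m=k/16$. Its quadratic form is the sum of the two group forms and
$$m\big(\sqrt{vy_i}\,X_{\rm core}-X_{\rm hedge}\big)^2,$$
where $X$ denotes $z^\top x$ on a group. Set $w=Q^{-i/2}z$ on each core of level $i$, and $w_j=\sqrt{\mu/(pQ)}$ on the hedges.

A general penalty might lower the barrier by being small near $u=1$ or near $u=v$. In the first case the plain blocks become cheap, and in the second the hedged blocks do. The relaxed optimum then falls together with the barrier.

### 4.4 Results

In all three examples, $\lambda_{\min}(M)=\mu$ and $1/2\le M_{jj}\le2$. Hence
$$\mu/2\le\lambda_{\min}(R)\le2\mu.\tag{5}$$

**Proposition 1.** *Consider Example 1 with the scaled homotopy, Example 2 with the scaled or unscaled homotopy, or Example 3 with any admissible homotopy. There is an absolute constant $c\in(0,1)$ such that every path with at most $J$ jumps and all ratios at most $cQ$ ends at a point $s$ with*
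$$\frac{V_{\delta_+}(s)}{V^*}\ge\frac{c}{\mu Q^{2J+1+\theta}}.$$

**Remark 1 (Stability).** Fix the homotopy and replace $\Sigma$ by any $\Sigma'$ with $\Sigma/2\preceq\Sigma'\preceq2\Sigma$. Every ratio changes by a factor of at most $4$. The obstructions therefore survive estimation error of constant relative size in this order.

## 5 Conclusion and future research

We determined, up to absolute constants, the worst-case trade-off among tracking accuracy, final variance and the number of jumps for the relaxations of Moka et al. (2025). The perspective penalty improves the exponents of the scaled relaxation and is optimal among admissible homotopies. It remains open whether tractable penalties that couple several assets can do better, and which factor models admit continuous paths with bounded tracking factor.

## Appendix A: Scaling

For a positive definite $M$ and a vector $w$, define
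$$H_\delta(t;M,w)=\max_x\Big\{2w^\top x-x^\top Mx-\sum_j\phi_\delta(t_j)x_j^2\Big\}.\tag{6}$$
Its reciprocal is the minimum of $x^\top Mx+\sum_j\phi_\delta(t_j)x_j^2$ subject to $w^\top x=1$. With $G=\operatorname{Diag}(1-\psi_\delta(t_j))^{1/2}$, we have
$$H_\delta(t;M,w)=w^\top G(GMG+I-G^2)^{-1}Gw.$$
Thus $H$ is continuous in $(\delta,t)$. Moreover, $\sqrt H$ is a seminorm in $w$, and $H\le w^\top M^{-1}w$. Multiplying the individual penalties by factors in $[1/2,2]$ changes $H$ by a factor of at most $2$.

Substituting $x_j=\sqrt{\Sigma_{jj}}\,\beta_j$ in (1) gives $1/V_\delta=H_\delta(\cdot\,;R,w)$ with $w_j=\Sigma_{jj}^{-1/2}$. For the unscaled homotopy, we may divide $\Sigma$ and $\delta$ by $\eta_1$ without changing any ratio, and then $1/V_\delta=H_\delta(\cdot\,;\Sigma,\mathbf 1)$.

For the upper bounds, it therefore suffices to treat $1/V_\delta=H_\delta(\cdot\,;M,w)$ with penalty (2) and $M_{jj}\le1$. We use Algorithm 1 with $M$ in place of $R$. We may take $\lambda=\lambda_{\min}(M)$, since increasing $\lambda$ preserves the hypotheses.

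## Appendix B: Proofs

### B.1 Upper bounds

**Lemma 1.** *In the setting just described, the following hold.*

*(i) If $\delta\le\delta'$, then $V_\delta\le V_{\delta'}\le(\delta'/\delta)V_\delta$, and likewise for $W$. Hence both $(\delta,t_{\delta'})$ and $(\delta',t_\delta)$ have ratio at most $\delta'/\delta$.*

*(ii) If $t'\ge ut$ coordinatewise, with $0<u\le1$, then*
$$V_\delta(t')\le u^{-\gamma}\big(1+2(1-u)\delta/\lambda\big)V_\delta(t).$$

*(iii) Let $\delta=\sigma\lambda$ with $\sigma\ge1$, and let $t\in\mathcal C_k$ satisfy $V_\delta(t)\le aW_\lambda$. On the segment from $t_\lambda$ to $t$,*
$$V_\delta\le12\,(a+\sigma a^{1-\theta})\,W_\lambda.$$

*Proof.* Part (i) holds because the penalty is nonnegative and linear in $\delta$.

For (ii), take the vector $x$ with $w^\top x=1$ that attains $V_\delta(t)$. It satisfies $\|x\|^2\le V_\delta(t)/\lambda$. Evaluate it at $t'$, using $1-u^\gamma\le2(1-u)$ and
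$$(t_j')^{-\gamma}-1\le u^{-\gamma}(t_j^{-\gamma}-1)+u^{-\gamma}(1-u^\gamma).$$

For (iii), note that $a\ge1$ and write $t'=ut_\lambda+(1-u)t$. If $u\ge a^{-\theta}/2$, then (i), (ii) and $\gamma\theta=1-\theta$ give
$$V_\delta(t')\le\sigma V_\lambda(t')\le3\sigma u^{-\gamma}W_\lambda\le12\sigma a^{1-\theta}W_\lambda.$$
Otherwise, apply (ii) to $t'\ge(1-u)t$. This gives
$$V_\delta(t')\le4(1+2u\sigma)aW_\lambda\le4(a+\sigma a^{1-\theta})W_\lambda.\qquad\square$$

**Lemma 2.** *If $\delta\ge\bar\delta$, every $t\in\mathcal C_k$ is joined to a binary point with $k$ ones by a continuous arc in $\mathcal C_k$ along which $V_\delta$ does not increase. In particular, $W_\delta=V^*$.*

*Proof.* First increase coordinates until $\mathbf 1^\top t=k$, which cannot increase $V_\delta$. If $t$ is not binary, it has two fractional coordinates $i$ and $j$. Maximizing (6) over the other entries of $x$ gives
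$$H_\delta=b+\max_{\xi\in\mathbb R^2}\Big\{2r^\top\xi+\xi^\top(\delta I-S)\xi-\delta\sum_{l\in\{i,j\}}t_l^{-\gamma}\xi_l^2\Big\},$$
where $b$, $r$ and $S$ do not depend on $(t_i,t_j)$.

The Schur complement $S$ is dominated by a $2\times2$ principal submatrix of $M$, whose norm is at most $\min\{2,\lambda_{\max}(M)\}\le\delta$. So we can write $\delta I-S=A^\top A$. Using $\|A\xi\|^2=\max_\zeta(2\zeta^\top A\xi-\|\zeta\|^2)$ and then maximizing over $\xi$, we obtain
$$H_\delta=b+\sup_\zeta\Big\{-\|\zeta\|^2+\delta^{-1}\sum_{l\in\{i,j\}}t_l^\gamma\,(r+A^\top\zeta)_l^2\Big\}.$$
This is convex in $(t_i,t_j)$. On the line where $t_i+t_j$ is constant, it is therefore nondecreasing in at least one direction from the current point. Follow that direction until a coordinate becomes binary, and repeat. $\square$

*Proof of Theorems 1(i) and 2(i).* The hypothesis is $1/\lambda\le\rho\,\tau^{2J+1+\theta}$. We bound the ratio in each step of Algorithm 1.

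In Step 1, raising $\delta$ gives ratio at most $2$. Every point of the next segment dominates half of one endpoint, so Lemma 1(ii) bounds its ratio by $16$.

For Step 2, put $a=W_{\delta_0}/W_\lambda$ and $\sigma_0=\delta_0/\lambda\le Q^{1+\theta}$. If $a\le Q$, Lemma 1(iii) with $\sigma=1$ bounds the ratio during the move by $24Q$. While $\delta$ is raised, the ratio is at most $a$.

Suppose instead that $a>Q$. For $1\le\sigma\le\sigma_0$, Lemma 1(i) gives
$$V_{\sigma\lambda}(t_\lambda)\le\sigma W_\lambda,\qquad W_{\sigma\lambda}\ge(\sigma/\sigma_0)\,aW_\lambda.$$
The ratio while raising is thus at most $\sigma_0/a\le Q$. By Lemma 1(iii), the ratio during the move is at most $12(1+\sigma_0a^{-\theta})\le24Q$.

In Step 3, we have $\delta_i/\delta_{i-1}\le Q^2$, so Lemma 1(i) bounds the ratio by $Q$.

In Step 4, Lemmas 1(i) and 2 bound every ratio, including the last, by
$$\frac{\bar\delta}{\delta_J}\le\max\Big\{1,\frac2{\lambda(2\tau)^{2J+1+\theta}}\Big\}\le\rho.$$
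All ratios are therefore at most $24Q=48\tau$. $\square$

*Proof of Theorem 3(i).* The preceding proof covers $\kappa\le\rho\,\tau^{2J+4/3}$. Suppose that $\kappa\le\tau^2$. In the normal form, $w=\mathbf 1$, $M\preceq I$, $\bar\delta=1$ and $\lambda\ge\tau^{-2}$. Let $s^*$ be an optimal binary point with $k$ ones.

If $V^*\le\tau W_\lambda$, perform Step 1, move to $s^*$, and raise $\delta$ to $\delta_+$. By Lemma 1, all ratios are at most $24\tau$.

Otherwise, Cauchy–Schwarz gives $V_\lambda(t)\ge\lambda/\sum_jt_j^2\ge\lambda/k$ on $\mathcal C_k$. Hence $V^*>\tau\lambda/k\ge1/(\tau k)$. Since $\kappa\le\tau^{7/3}$, the analysis of Algorithm 1 applies with $J=0$ and $\rho=\tau$. Pause it after the rounding at $\delta=1$, and move to $s^*$ by exchanging one asset at a time. Along these segments $\sum_jt_j^2\ge k-1/2$, so $M\preceq I$ gives
$$V_1(t)\le\frac1{\sum_jt_j^2}\le\frac2k\le2\tau V^*.$$
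Finally, raise $\delta$ to $\delta_+$. $\square$

### B.2 Lower bounds

For a group, call $\sum_jt_j$ its *mass* and $\sum_j(1-t_j)$ its *deficit*. Put
$$\bar\psi=\sum_jz_j^2\psi_\delta(t_j),\qquad\Phi=\frac{\bar\psi}{1-\bar\psi}.$$
Then $\Phi\ge\bar\psi$ and $\Phi\ge\min_j\phi_\delta(t_j)$. Jensen's inequality gives $\Phi\le\sum_jz_j^2\phi_\delta(t_j)$.

Define the *load* of a block $B$ of level $i$ by
$$L_B=\begin{cases}\Phi_{\rm core}&\text{if }B\text{ is plain},\\[2pt]\Phi_{\rm core}+vy_i\Big(\dfrac1m+\dfrac1{\mu+\Phi_{\rm hedge}}\Big)^{-1}&\text{if }B\text{ is hedged}.\end{cases}$$
Writing $i(B)$ for the level of $B$, let
$$h_\delta(t)=\sum_B\frac{Q^{-i(B)}}{\mu+L_B},\qquad h_\delta^*=\max_{t\in\mathcal C_k}h_\delta(t),\qquad h_{\rm top}=\frac1{\mu Q^{J+1}}.$$
Selecting the top block and using (3) shows that
$$h_\delta^*\ge h_{\rm top}\ge Q^J/v\ge1.\tag{7}$$

**Lemma 3.** *Let $\nu=1/k$ in Example 2 and $\nu=1$ otherwise. There is a number $0\le\Delta\lesssim\min\{h_{\rm top}/Q,\ Q^J/v\}$ such that, for all $\delta$ and $t$,*
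$$\nu/V_\delta(t)+\Delta\asymp h_\delta(t)+\Delta.$$

*Proof.* Substituting $\beta_j=w_jx_j$ and using $1/2\le M_{jj}\le2$ gives $1/V_\delta\asymp H_\delta(\cdot\,;M,w)$. This also holds for the unscaled homotopy in Example 2, where $w_j^2=1$.

By Cauchy–Schwarz, on any group,
$$\min_{z^\top x=X}\Big\{\sum_j(1+\phi_\delta(t_j))x_j^2-(1-\mu)X^2\Big\}=(\mu+\Phi)X^2.$$
After minimizing over $X_{\rm hedge}$ where there is a hedge, a block therefore costs $(\mu+L_B)X_{\rm core}^2$. Hence $h_\delta=H_\delta(\cdot\,;M,w^0)$, where $w^0$ equals $Q^{-i/2}z$ on cores of level $i$ and vanishes on hedges.

In Example 1, $w=w^0$ and we take $\Delta=0$. In Example 3, $H_\delta(t;M,w-w^0)\le\|w-w^0\|^2/\mu\le1/Q$. The seminorm property gives the claim with $\Delta=1/Q$.

In Example 2, write $w=w'+w''$, where $w'$ replaces each entry by its block mean. Then $H_\delta(t;M,w')\asymp kh_\delta(t)$. Since $Mw''=w''$, we also have $H_\delta(t;M,w'')\le p\le2(J+2)k$. Take $\Delta=J+2$, which is $O(Q^J/v)$. For $J=0$, the assumption $\mu\le Q^{-2}$ gives $h_{\rm top}/Q\ge1$. For $J\ge1$, (3) gives $h_{\rm top}/Q\ge Q^{J-2/3}\ge J+2$. $\square$

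Since $Q$ is large, Lemma 3 and (7) imply $\nu/W_\delta\asymp h_\delta^*$.

The next lemma transfers an allocation between groups of different sizes. It uses only $\psi_\delta\ge0$ and $\psi_\delta(1)=0$, so it applies to every homotopy.

**Lemma 4.** *Let $t\in[0,1]^n$ have deficit $D$, let $0\le\pi\le1$, and let $n'\ge\pi n$ be an integer. Some $t'\in[0,1]^{n'}$ has deficit at least $\pi D-2$ and satisfies $\sum_j\psi_\delta(t_j')\le\pi\sum_j\psi_\delta(t_j)$.*

*Proof.* Minimize $\sum_ja_j\psi_\delta(t_j)$ over $a\in[0,1]^n$ subject to $\sum_ja_j=\pi n$ and $\sum_ja_j(1-t_j)=\pi D$. The point $\pi\mathbf 1$ is feasible, and an optimal vertex has at most two fractional coordinates. Keep the $t_j$ with $a_j=1$, and pad with ones. $\square$

In Examples 2 and 3, for $0\le i\le J$, let $\Lambda_i(\delta)$ be the least load of a level-$i$ block over $t\in\mathcal C_k$. It is finite, and it is continuous in $\delta$ by compactness. By definition,
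$$h_\delta^*\ge\frac{Q^{-i}}{\mu+\Lambda_i}.\tag{8}$$
The budget constraint gives the following alternative for each block of level $i\le J$:
$$\text{its core has deficit at least }d_i/2,\quad\text{or it has a hedge of mass at most }2d-d_i/2.\tag{9}$$

**Lemma 5.** *In Examples 2 and 3, the following hold at every $\delta$.*

*(i) A core with deficit at least $d$ has $\Phi\ge\Lambda_0$.*

*(ii) If $0\le j<i\le J$, then $\Lambda_i\le16Q^{-2(i-j)}\Lambda_j$.*

*(iii) A core with mass at most $4d$ has $\mu+\Phi\gtrsim\min\{Q\Lambda_0,\ Q/h_{\rm top}\}$.*

*Proof.* (i) Pad the allocation with ones to length $k+d$. Its mass is then at most $k$, so it is feasible for the plain block of level $0$. Padding does not increase $\bar\psi$.

(ii) Take a block and an allocation attaining $\Lambda_j$, and apply (9). Suppose first that the core deficit is at least $d_j/2$. Apply Lemma 4 with $\pi=4Q^{-2(i-j)}$ and $n'=k+d_i$. The new deficit is at least $2d_i-2\ge d_i$, so the allocation is feasible for the plain block of level $i$. It has $\bar\psi'\le2\pi\bar\psi\le1/2$. Therefore $\Phi'\le4\pi\bar\psi\le4\pi\Lambda_j$.

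Otherwise, the hedge has mass at most $2d-d_j/2\le2d-d_i$. Copy its allocation to the hedge of level $i$, and fill the corresponding core with ones. This is feasible and has load at most $(y_i/y_j)\Lambda_j$.

(iii) Every core has at least $k/2$ assets, so the mean of its $t_j$ is at most $8v$.

In Example 3, apply Lemma 4 with $n'=m$ and $\pi=m/n$. The result has mass at most $8vm+2\le d$, and its $\Phi$ is no larger. Use it as the hedge of level $0$, and fill the $k-d$ core coordinates with ones. This gives $\Lambda_0\le v^2(\mu+\Phi)=(\mu+\Phi)/Q$.

In Example 2, at least half of the $t_j$ are at most $16v$. Hence $\Phi\ge\bar\psi\gtrsim\min\{1,\delta/v^2\}$. The uniform allocation on the level-$0$ block gives $\Lambda_0\le\phi_\delta(1/(1+v))\le3\delta v$, so $\delta/v^2\ge Q\Lambda_0/3$. Finally, $1\ge Q/h_{\rm top}$ by the proof of Lemma 3. $\square$

Let $D_B$ denote the core deficit of $B$. In Example 1, set $d=v$ and $\Lambda_0=\delta v$. Define the following subsets of $\mathcal C_k$, with $B$ ranging over blocks of positive level.

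- The *wall* consists of the points where some $D_B$ lies in $[d,2d]$.
- The region $U_B$ consists of the points where $D_B<d$.
- The region $U_0$ consists of the points where every $D_B$ exceeds $2d$.

Every core has at least $k-2d$ assets. So if $D_B\le2d$, every other core has mass at most $4d$. The regions are therefore pairwise disjoint. They are relatively open and cover the complement of the wall.

**Lemma 6.** *There is an absolute constant $C_1$ for which the following hold in all three examples, where $(\delta,t)$ is called* poor *if $h_\delta(t)\le C_1h_\delta^*/Q$.*

*(i) If $\Lambda_0\ge\mu$, every point of the wall is poor.*

*(ii) If $\mu\le\Lambda_0\le2\mu$, every point outside $U_0$ is poor.*

*(iii) If $1\le i\le J$ and $\Lambda_i=\mu$, every point outside the regions $U_B$ of level $i$ is poor.*

*(iv) Suppose that $\psi_\delta(t_j)\ge1-t_j$ for all $j$, as holds at binary points. Then the levels $0,\dots,J$ contribute $O(Q^J/v)$ to $h_\delta(t)$. So does the top block if its deficit is at least $d$.*

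*Proof for Examples 2 and 3.* There are at most two blocks per level, so $\sum_BQ^{-i(B)}\le4$.

(i) Apply Lemma 5(i) to the block whose deficit lies in $[d,2d]$, and Lemma 5(iii) to all other blocks. With (7) and (8), this gives
$$h_\delta(t)\lesssim\frac1{Q\Lambda_0}+\frac{h_{\rm top}}Q\lesssim\frac{h_\delta^*}Q.$$

(ii) The positive levels always contribute $O(1/(Q\mu))$. Outside $U_0$, the level-$0$ cores have mass at most $4d$, so Lemma 5(iii) gives the same bound for them. By (8), $h_\delta^*\ge1/(3\mu)$.

(iii) Here $h_\delta^*\ge Q^{-i}/(2\mu)$. The levels above $i$ contribute $O(Q^{-i-1}/\mu)$. By Lemma 5(ii), each level $j<i$ contributes at most $32Q^{-i}Q^{-(i-j)}/\mu$, and these terms sum to $O(Q^{-i-1}/\mu)$. Each level-$i$ core has deficit at least $d$. By Lemma 5(i) and (ii), its block has load at least $\Lambda_0\ge Q^2\mu/16$. The total is thus $O(Q^{-i-1}/\mu)$.

(iv) The hypothesis implies that $\Phi$ is at least deficit divided by mass in every group. Apply (9) to a block of level $i\le J$. In the first case, $L_B\ge y_i/2$. In the second, the hedge has mass at most $2d$ and deficit at least $k/32$, so $\Phi_{\rm hedge}\ge1/(64v)$. Since $m\ge1/v$, again $L_B\gtrsim y_i$. These blocks contribute $O\big(\sum_{i\le J}Q^{-i}/y_i\big)=O(Q^J/v)$. If the top block has deficit at least $d$, its load is at least $v$.

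*Proof for Example 1.* Write $\Phi_0$ and $\Phi_1$ for the two loads, and $D$ for the deficit of the top block. The point $(1,1,\frac12,\frac12,0,0,0)$ has $\Phi_0\le3\delta v$, so
$$h_\delta^*\ge\frac1{\mu+3\Lambda_0}.\tag{10}$$
If $D\le2v$, then $t_1,\dots,t_4\le2v$, so $\Phi_0\gtrsim\delta/v^2=Q\Lambda_0$. The top block contributes at most $1/(Q\mu)$, and (ii) follows.

If $D\ge v$, some top coordinate is at most $1-v/3$, so $\Phi_1\gtrsim\min\{1,\Lambda_0\}$. On the wall, therefore, $h_\delta(t)\lesssim1/(Q\Lambda_0)+1/Q$. Now (7) and (10) give (i).

Part (iii) is vacuous. For (iv), the first block has deficit at least $1$, so $\Phi_0\ge v/4$. Likewise, $D\ge v$ gives $\Phi_1\ge v/3$. $\square$

*Proof of Proposition 1.* By Lemma 3, a poor point has ratio $\gtrsim Q$. For small enough $c$, the path thus contains no poor point.

We first show that $\Lambda_0(\delta_-)<\mu$. In Example 1, (5) gives $\Lambda_0\le2\mu v$. In the other examples, $\Lambda_0\le\phi_{\delta_-}(1/(1+v))$. This is at most $6\mu v$ in Example 2, and also in Example 3 under the second start condition.

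Under the first start condition, set $t=u\mathbf 1$ on the plain block of level $0$ and $t=0$ elsewhere. Then $1/V_{\delta_-}=1/(\mu+M_{jj}\phi_{\delta_-}(u))$ for any $j$ in that block. This function is concave in $u$, with values $0$ and $1/\mu$ at the endpoints. Hence $\phi_{\delta_-}(u)\le2\mu(1/u-1)$, and $\Lambda_0\le2\mu v$.

Next consider $\delta_+$. Lemmas 3 and 6(iv), together with (7), give $\nu/V^*\asymp h_{\rm top}$. Exactness then yields $h_{\delta_+}^*\lesssim h_{\rm top}$. By (8) or (10), $\mu+\Lambda_i(\delta_+)\gtrsim Q\mu$. Thus $\Lambda_i(\delta_+)>\mu$ for every $i\le J$.

The parameter $\delta$ varies continuously along the path. Consider the last moment at which $\Lambda_0=\mu$. At that moment the path is in $U_0$, by Lemma 6(ii). From then on it avoids the wall, by Lemma 6(i), so it can change region only by jumping.

For $1\le i\le J$, Lemma 5(ii) gives $\Lambda_i<\mu$ at that moment. Hence $\Lambda_i=\mu$ at some later moment, and Lemma 6(iii) then places the path in a region of level $i$. The path thus visits $J+1$ distinct regions other than that of the top block. With at most $J$ jumps, it cannot also visit the region of the top block.

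The final point $s$ therefore has top deficit at least $d$. Lemmas 3 and 6(iv) give
$$\frac{V_{\delta_+}(s)}{V^*}\gtrsim\frac{h_{\rm top}}{Q^J/v}=\frac1{\mu Q^{2J+1+\theta}}.\qquad\square$$

*Proof of Theorems 1(ii), 2(ii) and 3(ii).* Let $K\ge1/c$ be an absolute constant exceeding the required lower bound on $Q$. Choose a sixth power $Q\in[K\tau,64K\tau]$, and put $C=256K/c$. Take $\mu=2\lambda$ for Theorems 1 and 2, and $\mu=1/\kappa$ for Theorem 3. The hypotheses give
$$\frac1{\mu Q^{2J+1+\theta}}\ge\frac{2\rho}c,$$
so (3) holds.

For Theorem 1, use Example 1 if $J=0$ and Example 2 if $J\ge1$. In the latter case, (3) implies $\mu\le Q^{-2}$. For Theorem 2, use Example 3. For Theorem 3, use Example 2, noting that $\kappa\ge(C\tau)^2$ implies $\mu\le Q^{-2}$.

The spectral requirements follow from (5) and Section 4.2. Since $\tau\le cQ$, Proposition 1 shows that a path with at most $J$ jumps and all ratios at most $\tau$ has final variance at least $2\rho V^*$. $\square$

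*Proof of Corollary 1.* Use Example 1 with $\mu=2\lambda$, and suppose that no iterate is poor. The first iterate with $\Lambda_0\ge\mu$ has $\Lambda_0\le2\mu$. By Lemma 6(ii), its top deficit $D$ exceeds $2v$.

Since $D$ is affine and nonnegative on $\mathcal C_k$, one step reduces it by at most half. The iterates thus cannot pass over the wall, and by Lemma 6(i) they cannot land on it. Hence $D>2v$ at the last iterate.

There $\delta_+\ge1$, so $\psi_{\delta_+}(u)\ge1-u$ for all $u$. By Lemmas 3 and 6(iv), the last ratio is $\gtrsim1/(\mu Q^{4/3})$.

We conclude that either some ratio is $\gtrsim Q$, or the last ratio is $\gtrsim1/(\mu Q^{4/3})$. For (i), choose $Q\asymp\lambda^{-3/7}$. For (ii), choose $Q\asymp\lambda^{-3/4}$ with a constant small enough that the second bound exceeds $2$. $\square$
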